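# Phase Transitions of the Unconstrained Multiplier Bootstrap for Huber Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian multipliers give negative weight to about one observation in six, so the bootstrap version of the adaptive Huber loss is not convex. Existing theory concerns its global minimizer over a ball, whereas the algorithm used in practice seeks a stationary point of the unconstrained loss. This paper determines when a stationary point is enough. With $n$ observations, $d$ sub-Gaussian covariates and heavy-tailed errors, every stationary point obeys the bootstrap Bahadur representation as soon as $n\gtrsim d$. Under mild additional conditions, this range contains two sharp thresholds. Below $d=n/\sqrt{2\log n}$ the stationary point is unique. Above it, and for $d=o(n)$, the logarithm of the number of local minimizers is $n\exp\{-(1+o(1))n^2/(2d^2)\}$. Below $d=n/\sqrt{\log n}$, inference on a typical linear contrast is valid for every choice of stationary point. Above it, some choices of local minimizer give asymptotic coverage zero. For Gaussian designs the inferential results hold for every fixed contrast.

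## 1 Introduction

Huber regression with a diverging robustification parameter has sub-Gaussian deviations even when the errors have few moments (Sun, Zhou and Fan, 2020). Chen and Zhou (2020) turned this estimator into a method of inference by combining it with the multiplier bootstrap (Chatterjee and Bose, 2005; Spokoiny and Zhilova, 2015). Their coverage theorems and most of their simulations use $\mathcal N(1,1)$ weights.

Because these weights can be negative, their theory and their implementation concern different objects. In the theory, the bootstrap estimator is a global minimizer over a ball of prespecified radius $R$. The implementation drops the ball and runs a semismooth Newton method, for which only convergence to a stationary point is discussed. We address two questions that this leaves open: (1) where the stationary points of the unconstrained loss lie and how many there are, and (2) whether it matters for inference which one is returned.

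### 1.1 Stationary points

Consider independent and identically distributed (IID) observations from the linear model
$$
Y_i=X_i^\top\theta^*+\varepsilon_i,\qquad i=1,\dots,n,\quad \theta^*\in\mathbb R^d .
$$
The Huber loss $\ell_\tau$ is determined by $\ell_\tau(0)=0$ and $\ell_\tau'(x)=\psi_\tau(x)=\operatorname{sign}(x)\min(|x|,\tau)$. Let $\hat\theta_\tau$ minimize $\sum_i\ell_\tau(Y_i-X_i^\top\theta)$. The bootstrap loss is
$$
\mathcal L^{\rm b}(\theta)=\sum_{i=1}^nW_i\,\ell_\tau(Y_i-X_i^\top\theta),\qquad W_i=1+U_i,
$$
where the $U_i$ are IID standard normal and independent of the data. Write $\mathcal S$ for its set of stationary points in $\mathbb R^d$, and $\mathcal M\subseteq\mathcal S$ for its set of local minimizers.

Stationary points of nonconvex empirical losses have been studied extensively. Loh and Wainwright (2015) and Loh (2017) bounded their statistical error under restricted strong convexity and a side constraint. For smooth losses on a bounded parameter set, Mei, Bai and Montanari (2018) matched empirical and population critical points when $n\gtrsim d\log d$. For Gaussian covariates with $n$ proportional to $d$, Maillard, Ben Arous and Biroli (2020) and Montanari and Saeed (2026) used the Kac–Rice formula to study expected numbers of critical points and local minima. The latter paper gives conditions under which the exponential growth rate vanishes. Extreme observations are also known to destroy local convexity in phase retrieval (Liu, Wang and Wu, 2024), and extreme multipliers affect the spectral edge of bootstrap covariance matrices (Xie, 2026).

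We are not aware of any result on the global landscape of a bootstrap loss with signed weights. We show that all of $\mathcal S$ lies within statistical error of $\theta^*$ once $n\gtrsim d$ (Theorem 2.1). We then find the uniqueness threshold with its exact constant, and count the local minimizers beyond it (Theorem 2.2). The count is two-sided and holds with high probability, which a first-moment calculation alone does not give.

### 1.2 Inference from a stationary point

Chen and Zhou (2020) obtained a Bahadur representation for the constrained bootstrap estimator when $n\gtrsim d^2$. With nonnegative weights, larger dimensions have been studied. Mammen (1993) proved consistency of the pairs bootstrap for least squares contrasts under conditions of the form $d^{1+\delta}/n\to0$. El Karoui and Purdom (2018) showed that standard resampling schemes fail when $d$ is proportional to $n$. In these settings the resampled loss is convex, so there is no choice among local minimizers.

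With Gaussian weights, such a choice appears at one dimension and begins to affect inference at a larger one. The table summarizes our results. Each inequality is meant to hold by a fixed factor.

| Dimension | Local minimizers | Bootstrap for a contrast |
|---|---|---|
| $d<n/\sqrt{2\log n}$ | exactly one | valid |
| $n/\sqrt{2\log n}<d<n/\sqrt{\log n}$ | superpolynomially many | valid for every choice of stationary point |
| $n/\sqrt{\log n}<d=o(n)$ | more than $e^{\sqrt n}$ | valid if the choice ignores the contrast; can fail otherwise |

### 1.3 Organization of the paper

Section 2 describes the landscape of $\mathcal L^{\rm b}$, and Section 3 draws the consequences for inference. Section 4 discusses the scope of the results. All proofs are in the appendices.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $|A|$ for cardinality, $\mathbf I$ for an identity matrix and $\Phi$ for the standard normal distribution function. The probability $\mathbb P$ refers to all sources of randomness, and $\mathbb P^*$ to the weights alone. A function is coercive if it tends to $+\infty$ as $\|\theta\|\to\infty$. In asymptotic statements $n\to\infty$, and both $d$ and the law of $(Y,X)$ may vary with $n$. Throughout,
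$$
\lambda=\frac nd,\qquad \gamma=\frac{d+\log n}{n},\qquad \xi_i=\psi_\tau(\varepsilon_i).
$$

## 2 Landscape of the bootstrap Huber loss

### 2.1 Preliminaries

Without a constraint, $\mathcal L^{\rm b}$ need not be bounded below. For an arbitrary design, the leverages control this possibility.

**Proposition 2.1.** *Fix any responses, any $\tau>0$ and any design of rank $d$ with leverages $h_1,\dots,h_n$. Then*
$$
\mathbb P^*(\mathcal L^{\rm b}\text{ is not coercive})\le2\sum_{i=1}^n\Phi(-h_i^{-1/2}).
$$

The bound tends to zero if $\max_ih_i\le1/\{(2+\delta)\log n\}$ for some $\delta>0$. The constant 2 cannot be improved. In a balanced one-way layout, $h_i=1/\lambda$, and each group has negative total weight with probability $\Phi(-\sqrt\lambda)$. If $\lambda\le(2-\delta)\log n$, the loss is therefore unbounded below with probability tending to one.

Sub-Gaussian designs behave better. Parts (i) and (ii) of the next condition are the assumptions of Chen and Zhou (2020), whose bootstrap results take $q=4$. Part (iii) is their tuning rule with $t=\log n$.

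**Condition 2.1.**

(i) The matrix $\Sigma=\mathbb E(XX^\top)$ is positive definite, and $Z=\Sigma^{-1/2}X$ satisfies $\mathbb P(|\langle a,Z\rangle|\ge A_0x)\le2e^{-x^2}$ for all unit vectors $a$ and all $x\ge0$.

(ii) Almost surely, $\mathbb E(\varepsilon|X)=0$, $\mathbb E(\varepsilon^2|X)=\sigma^2>0$ and $\mathbb E(|\varepsilon|^q|X)\le\nu_q$ for some $q>2$.

(iii) $\tau=v\gamma^{-\eta}$ for some $v>0$ and $\eta\in[1/q,1/2]$.

The constants in this condition are held fixed, and $c,C>0$ denote constants depending only on them.

**Theorem 2.1.** *Assume Condition 2.1 and $\gamma\le c$. With probability at least $1-C/n$, the loss $\mathcal L^{\rm b}$ is coercive and every $\theta\in\mathcal S$ satisfies*
$$
\|\Sigma^{1/2}(\theta-\theta^*)\|\le C\sqrt\gamma,\qquad
\Big\|\Sigma^{1/2}(\theta-\hat\theta_\tau)-\frac1n\sum_{i=1}^nU_i\xi_iZ_i\Big\|\le C\gamma. \tag{2.1}
$$
*If also $\gamma\sqrt{\log n}\le c$, then $|\mathcal S|=1$ on the same event.*

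**Remark 2.1 (The radius parameter).** Theorem 2.3 of Chen and Zhou (2020) gives the rates in (2.1) for the constrained minimizer, under four moments and $n\gtrsim(d+\log n)^2$. Here they hold for every stationary point in $\mathbb R^d$ when $n\gtrsim d+\log n$. In particular, the constraint is inactive whenever $R\ge C\|\Sigma^{-1/2}\|\sqrt\gamma$.

**Remark 2.2 (Sample size scaling).** The linear scaling is optimal. If $d$ exceeds the number of positive weights, which is about $0.84n$, some direction is orthogonal to all positively weighted covariate vectors. For a design of full rank, $\mathcal L^{\rm b}$ tends to $-\infty$ in that direction.

### 2.2 The number of local minimizers

The following heuristic suggests where uniqueness ends. Move $\theta$ so as to change the $i$th residual $r$ at the least cost to the other observations. Their loss then has curvature close to $\lambda$ in $r$. Observation $i$ contributes curvature $W_i$ for $|r|<\tau$ and none outside. If $W_i<-\lambda$, there should be one well on each side of $[-\tau,\tau]$, so each such observation should double the number of local minimizers.

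To make this precise, we use a second condition.

**Condition 2.2.**

(i) Along every subsequence with $d\ge n/\log n$, we have $\max_{i\le n}|\,\|Z_i\|^2/d-1|\to0$ in probability.

(ii) Given $X$, the error $\varepsilon$ has a density bounded by a constant $A_1$.

Part (i) holds for Gaussian designs, for the uniform law on a sphere, and for independent sub-Gaussian covariates with or without an intercept. Part (ii) is used only to bound $|\mathcal S|$ from above beyond the threshold. For $\delta\in(0,1)$, put
$$
N_-=n\exp\{-(1+\delta)\lambda^2/2\},\qquad N_+=n\exp\{-(1-\delta)\lambda^2/2\}.
$$

**Theorem 2.2.** *Assume Conditions 2.1 and 2.2, and fix $\delta\in(0,1)$. There is a constant $\lambda_0$, depending only on $\delta$ and the constants in the two conditions, such that the following hold.*

*(i) If $\lambda\ge(1+\delta)\sqrt{2\log n}$, then $\mathbb P(|\mathcal S|=1)\to1$.*

*(ii) If $\lambda\ge\lambda_0$ and $N_-\to\infty$, then with probability tending to one,*
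$$
N_-\le\log|\mathcal M|\le\log|\mathcal S|\le N_+ .
$$

For example, if $d\sim n/\sqrt{2\kappa\log n}$, the stationary point is unique for $\kappa>1$, while
$$
\log|\mathcal M|=n^{1-\kappa+o_{\mathbb P}(1)}\qquad\text{for }0<\kappa<1.
$$
Part (ii) also covers fixed $\lambda$. At every sufficiently large fixed ratio $n/d$ there are exponentially many local minimizers, although the expectation of $\mathcal L^{\rm b}$ over the weights is convex.

**Remark 2.3 (Least squares).** With probability tending to one, $\sum_iW_iX_iX_i^\top$ is positive definite in case (i) and has a negative eigenvalue in case (ii). Beyond the threshold, the weighted least squares loss therefore has no local minimizer. The Huber loss remains coercive, so it protects against the multipliers as well as the errors.

**Remark 2.4 (Restoring uniqueness).** Replace $W_i$ by $\max(W_i,-\lambda/2)$. For all $\lambda\ge\lambda_0$, with probability tending to one, the resulting loss has a single stationary point. It is the global minimizer and satisfies (2.1).

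## 3 Bootstrap inference from stationary points

### 3.1 Solvers that ignore the contrast

Up to scale, every linear contrast has the form $\langle u,\Sigma^{1/2}\theta\rangle$ with $\|u\|=1$. Define
$$
T=\sqrt n\,\langle u,\Sigma^{1/2}(\hat\theta_\tau-\theta^*)\rangle,\qquad
T^{\rm b}(\theta)=\sqrt n\,\langle u,\Sigma^{1/2}(\theta-\hat\theta_\tau)\rangle .
$$
To describe a typical contrast, we draw $u$ uniformly from the sphere, independently of the data and weights, and hold it fixed under $\mathbb P^*$. Deterministic contrasts are treated in Remark 3.1.

A *solver* is a measurable rule that returns a point $\hat\theta^{\rm b}\in\mathcal S$ whenever $\mathcal S\neq\emptyset$. It is *blind* if it does not use $u$. It is *consistent* if
$$
\sup_x\big|\mathbb P^*\{T^{\rm b}(\hat\theta^{\rm b})\le x\}-\mathbb P(T\le x\mid u)\big|\to0\quad\text{in probability}. \tag{3.1}
$$

**Theorem 3.1.** *Assume Condition 2.1 and $d=o(n)$. Every blind solver is consistent. Both distribution functions in (3.1) converge to $\Phi(x/\sigma)$, uniformly in $x$ and in probability.*

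### 3.2 Arbitrary solvers

A guarantee of convergence to a stationary point does not say which one is reached. The next theorem measures how much the answer can vary.

**Theorem 3.2.** *Under the assumptions of Theorem 2.2(ii), with $\lambda_0$ sufficiently large, let $\hat\theta^{\rm b}$ be the output of a blind solver. With probability tending to one, for both choices of sign,*
$$
\frac{N_-}{\sqrt n}\le\max_{\theta\in\mathcal M}\pm\{T^{\rm b}(\theta)-T^{\rm b}(\hat\theta^{\rm b})\}
\le\max_{\theta\in\mathcal S}\pm\{T^{\rm b}(\theta)-T^{\rm b}(\hat\theta^{\rm b})\}\le\frac{N_+}{\sqrt n}.
$$

When $d\sim n/\sqrt{2\kappa\log n}$ with $0<\kappa<1$, the local minimizers thus span $n^{1/2-\kappa+o_{\mathbb P}(1)}$ standard errors. This gives the second threshold.

**Corollary 3.1.** *Assume Conditions 2.1 and 2.2, and $d=o(n)$.*

*(i) If $\limsup d\sqrt{\log n}/n<1$, every solver is consistent.*

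*(ii) If $\liminf d\sqrt{\log n}/n>1$, then $\max_{\mathcal M}T^{\rm b}\to\infty$ and $\min_{\mathcal M}T^{\rm b}\to-\infty$ in probability. For a solver attaining either extreme, the percentile and basic bootstrap intervals of any fixed level have coverage tending to zero.*

**Remark 3.1 (Fixed contrasts).** Suppose that $Z$ is spherically symmetric and independent of $\varepsilon$, as when $X\sim\mathcal N(0,\Sigma)$ with independent errors. Rotating $u$ and all the $Z_i$ together leaves $T$ and the extremes of $T^{\rm b}$ over $\mathcal M$ and $\mathcal S$ unchanged. Hence Corollary 3.1 holds for every deterministic sequence of contrasts. So do Theorems 3.1 and 3.2, for blind solvers that are equivariant under affine reparametrization.

## 4 Discussion

The radius constraint can be removed up to dimensions of order $n$. Convergence to a stationary point certifies global optimality up to $n/\sqrt{2\log n}$, and it certifies valid inference for a contrast up to $n/\sqrt{\log n}$. The two thresholds occur where the number of weights below $-n/d$ reaches $1$ and $\sqrt n$, respectively.

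The failure in Corollary 3.1(ii) is a worst case over solvers. We do not show that a particular descent method fails, and it would be interesting to know whether one started far from $\hat\theta_\tau$ does. The thresholds are determined to first order, and the critical windows remain open. Our inferential results concern linear contrasts; we make no claim about confidence sets based on the excess loss in these dimensions.

## Appendix A: Notations and preliminaries

### A.1 Notations

Except in Section B.1, we reparametrize so that $\Sigma=\mathbf I$ and $\theta^*=0$. For $A\subseteq\{1,\dots,n\}$, let $\mathbf Z_A$ have rows $Z_i^\top$, $i\in A$, and put
$$
f_A(\theta)=\frac1n\sum_{i\in A}W_i\ell_\tau(\varepsilon_i-Z_i^\top\theta).
$$
We omit the subscript for the full index set, so $f=\mathcal L^{\rm b}/n$. For any $\theta,\theta'$,
$$
\nabla f_A(\theta)-\nabla f_A(\theta')=H_A\cdot(\theta-\theta'),\qquad H_A=\frac1n\sum_{i\in A}W_i\pi_iZ_iZ_i^\top. \tag{A.1}
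$$
Here $\pi_i\in[0,1]$ is the fraction of the segment from $\theta'$ to $\theta$ on which the $i$th residual lies in $[-\tau,\tau]$. A bound for $H_A$ *on a ball* means a bound for all $\theta,\theta'$ in that ball.

Define
$$
M=4\sqrt{\log(1/\gamma)},\qquad J=\{i:|W_i|>M\},\qquad \mathbb B=\{\theta:\|\theta\|\le\gamma^{1/4}\}.
$$
Condition 2.1 gives
$$
\tau\sqrt\gamma\le C,\qquad \mathbb P(|\varepsilon|>\tau/2)\le C\gamma,\qquad \|\mathbb E\xi_iZ_i\|\le\nu_q\tau^{1-q}\le C\gamma^{1-1/q}. \tag{A.2}
$$
For a bounded set $\mathcal T$, let $\operatorname{rad}(\mathcal T)=\sup_{t\in\mathcal T}\|t\|$. Its Gaussian width is $\mathrm w(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}\langle G,t\rangle$, where $G$ is a standard normal vector.

### A.2 Technical lemmas

The first lemma collects known results. Part (a) is Bernstein's inequality combined with a $1/4$-net. Part (b) consists of the Sudakov–Fernique inequality, Gaussian concentration and Sudakov's minoration; see Vershynin (2018). Part (c) is the matrix deviation inequality of Liaw et al. (2017).

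**Lemma A.1.** *Assume Condition 2.1(i), and let $x>0$.*

*(a) Let $P$ be a fixed orthogonal projection of rank $p$, and fix $w\in\mathbb R^n$. With probability at least $1-2e^{-x}$,*
$$
\Big\|\sum_iw_iP(Z_iZ_i^\top-\mathbf I)P\Big\|\le C\{\|w\|\sqrt{p+x}+\|w\|_\infty(p+x)\}.
$$
*For $w\ge0$, this implies $\|\sum_iw_iPZ_iZ_i^\top P\|\le C\{\|w\|_1+\|w\|_\infty(p+x)\}$.*

*(b) An $L$-Lipschitz image of $\mathcal T$ has width at most $L\,\mathrm w(\mathcal T)$. With probability at least $1-2e^{-x^2/2}$,*
$$
\Big|\sup_{t\in\mathcal T}\langle G,t\rangle-\mathrm w(\mathcal T)\Big|\le x\operatorname{rad}(\mathcal T).
$$
*If $\mathcal T$ contains $N$ points at mutual distances at least $r$, then $\mathrm w(\mathcal T)\ge cr\sqrt{\log N}$.*

*(c) For fixed $A$ and $\mathcal T$, with probability at least $1-2e^{-x^2}$,*
$$
\sup_{t\in\mathcal T}\|\mathbf Z_At\|\le C\{(|A|^{1/2}+x)\operatorname{rad}(\mathcal T)+\mathrm w(\mathcal T)\}.
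$$

The next lemma shows that the loss is well behaved once the observations in $J$ are removed.

**Lemma A.2.** *Assume Condition 2.1 and $\gamma\le c$. There is a constant $R_0$ such that the event $\mathcal E$ on which (a)–(d) hold has probability at least $1-C/n$.*

*(a) $\max_i|W_i|\le3\sqrt{\log n}$, $\sum_{i\in J}W_i^2\le C(n\gamma^2+\log n)$ and $\|\mathbf Z_J\|^2\le Cn\gamma$.*

*(b) $\|\nabla f_{J^c}(0)\|\le C\sqrt\gamma$.*

*(c) $\langle\nabla f_{J^c}(\theta),\theta\rangle\ge\|\theta\|$ whenever $\|\theta\|\ge R_0$.*

*(d) $\|H_{J^c}-\mathbf I\|$ is at most $1/2$ on $\{\|\theta\|\le R_0\}$ and at most $C\sqrt\gamma$ on $\mathbb B$. The latter bound also holds for $\bar H=n^{-1}\sum_{i\notin J}W_iZ_iZ_i^\top$.*

*Proof.* Unless stated otherwise, each bound below fails with probability $O(1/n)$. We may assume that $\|\mathbf Z\|^2\le Cn$, $\sum_iW_i^2\le Cn$ and $|\sum_iU_i|\le Cn\sqrt\gamma$.

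(a) The first claim is a union bound. Since $\mathbb Ee^{W_i^2/4}<3$,
$$
\mathbb E\exp\{W_i^2\,1(i\in J)/8\}\le1+3e^{-M^2/8}=1+3\gamma^2 .
$$
Markov's inequality gives the second claim. In particular $|J|\le Cn\gamma$, and the third claim follows from Lemma A.1(a), conditionally on the weights. Consequently, for any numbers $|z_i|\le\tau|W_i|$,
$$
\Big\|\frac1n\sum_{i\in J}z_iZ_i\Big\|\le C\Big(\gamma^2+\frac{\log n}n\Big)^{1/2}\le C\sqrt\gamma. \tag{A.3}
$$

(b) For a unit vector $a$ and an integer $j\ge2$,
$$
\mathbb E|\xi_i\langle a,Z_i\rangle|^j\le j!\,C^j\tau^{j-2},\qquad \mathbb E|\xi_i\langle a,Z_i\rangle|^{2j}\le j!\,C^j\tau^{2j-2}.
$$
Bernstein's inequality, a net and (A.2) yield
$$
\Big\|\frac1n\sum_i\xi_iZ_i\Big\|\le C\sqrt\gamma,\qquad \Big\|\frac1n\sum_i\xi_i^2Z_iZ_i^\top\Big\|\le C. \tag{A.4}
$$
Given the data, $n^{-1}\sum_iU_i\xi_iZ_i$ is Gaussian with covariance of norm at most $C/n$, so its norm is at most $C\sqrt\gamma$. Thus $\|\nabla f(0)\|\le C\sqrt\gamma$, and (A.3) gives (b).

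(c) Let $\chi(x)=x\psi_\tau(x)=\min(x^2,\tau|x|)$. Since $|\psi_\tau(x-\varepsilon_i)-\psi_\tau(x)|\le2|\xi_i|$, the Cauchy–Schwarz inequality and (A.4) give
$$
\langle\nabla f(\theta),\theta\rangle\ge\frac1n\sum_i\chi(Z_i^\top\theta)+\frac1n\sum_iU_i\chi(Z_i^\top\theta)-C\|\theta\|.
$$
By the Paley–Zygmund inequality, $\mathbb P(|\langle a,Z\rangle|\ge1/2)\ge2c_0>0$ for all unit vectors $a$. These events form a class of VC dimension $O(d)$, so their empirical frequencies are uniformly within $C\sqrt\gamma\le c_0$ of their probabilities. The first average is therefore at least $c_0\chi(\|\theta\|/2)$.

For the second average, let $\varphi$ be $2\tau$-Lipschitz with $\varphi(0)=0$. The map $\theta\mapsto(\varphi(Z_i^\top\theta))_i$ is $2\tau\|\mathbf Z\|$-Lipschitz. By Lemma A.1(b), with conditional probability at least $1-n^{-2}$,
$$
\sup_{\|\theta\|\le r}\Big|\frac1n\sum_iU_i\varphi(Z_i^\top\theta)\Big|\le C\tau r\sqrt\gamma\le Cr .
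$$
Apply this to $\varphi=\chi$ at the $O(\log n)$ dyadic radii in $[1,2\tau^2]$, and to the homogeneous function $\varphi(x)=\tau|x|$ at $r=1$. For $\|\theta\|>\tau^2$, use $|\chi(x)-\tau|x||\le\tau^2<\|\theta\|$. It follows that the second average is at least $-C\|\theta\|$ for all $\|\theta\|\ge1$. With (A.3), we obtain for such $\theta$ that
$$
\langle\nabla f_{J^c}(\theta),\theta\rangle\ge\|\theta\|\{(c_0/2)\min(\|\theta\|/2,\tau)-C\}.
$$
Choose $R_0$ large, and then $c$ so small that $\tau\ge R_0$.

(d) Lemma A.1(a) and part (a) give $\|\bar H-\mathbf I\|\le C(\sqrt\gamma+M\gamma)\le C\sqrt\gamma$.

If $\pi_i<1$, one of $|\varepsilon_i|$, $|Z_i^\top\theta|$, $|Z_i^\top\theta'|$ exceeds $\tau/2$. By (A.2), a binomial tail bound and $\|\mathbf Z\|^2\le Cn$, on the ball of radius $r$ this occurs for at most $n_r=\lceil Cn(\gamma+r^2/\tau^2)\rceil$ indices. Lemma A.1(a) and a union bound give $\|\mathbf Z_A\|^2\le Cn_r\log(en/n_r)$ for all $|A|\le n_r$. Hence
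$$
\|H_{J^c}-\bar H\|\le CM\frac{n_r}n\log\frac{en}{n_r}.
$$
For $r=R_0$, we have $n_r/n\le C\gamma^{2\eta}$, and the right side tends to zero with $\gamma$. For $r=\gamma^{1/4}$, we have $n_r/n\le C(\gamma+\gamma^{1/2+2\eta})$, and it is at most $C\sqrt\gamma$. ∎

The event $\mathcal E$ is determined by the weights, the covariates and $(\varepsilon_i)_{i\notin J}$. This lets us alter the terms in $J$. Call a function *admissible* if it has the form
$$
g(\theta)=f_{J^c}(\theta)+\frac1n\sum_{i\in J}g_i(Z_i^\top\theta),\qquad g_i\in C^1(\mathbb R),\quad |g_i'|\le\tau|W_i|.
$$
The loss $f$ is admissible, and remains so after any change of the responses in $J$.

**Lemma A.3.** *On $\mathcal E$, every admissible function is coercive, and all its stationary points satisfy $\|\theta\|\le C\sqrt\gamma\le\gamma^{1/4}/2$.*

*Proof.* By (A.3), $\|\nabla g-\nabla f_{J^c}\|\le C\sqrt\gamma\le1/2$ everywhere. By Lemma A.2(c), the radial derivative of $g$ is at least $1/2$ when $\|\theta\|\ge R_0$. Thus $g$ is coercive and its stationary points have norm below $R_0$. At such a point, parts (b) and (d) give
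$$
\|\theta\|/2\le\|\nabla f_{J^c}(\theta)-\nabla f_{J^c}(0)\|\le C\sqrt\gamma. \qquad∎
$$

The last lemma parametrizes $\mathcal S$ by the observations with extreme weights. Fix $\rho\in(0,1/20]$ and set
$$
K=\{i:|W_i|>(1-\rho)\lambda\},\qquad m=\sum_{i\in K}W_i^2,\qquad \mathcal Q=\prod_{i\in K}[-\tau|W_i|,\tau|W_i|].
$$
We use these objects when $\lambda_0\le\lambda\le\log n$, with $\lambda_0$ large. In this range $K\subseteq J$, $\gamma\lambda\to1$, and every power of $\log n$ is $o(n\gamma^2)$.

Constants may now depend on $\rho$ and $A_1$, but not on $\lambda_0$. We write $\omega$ for a deterministic quantity bounded by $C\lambda^{-\eta}+o(1)$, which may change between occurrences. Thus $\sqrt\gamma+1/\tau\le\omega$, and $\omega$ is smaller than any prescribed constant once $\lambda_0$ and $n$ are large.

**Lemma A.4.** *Assume Conditions 2.1 and 2.2(i), and $\lambda_0\le\lambda\le\log n$. There is an event $\mathcal E_1\subseteq\mathcal E$, determined by the same variables as $\mathcal E$ and with probability tending to one, on which the following hold.*

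*(a) $\|d^{-1}\mathbf Z_J\mathbf Z_J^\top-\mathbf I\|\le\omega$, and $\|H_{K^c}-\mathbf I\|\le1-\rho/2$ on $\mathbb B$.*

*(b) For each $z\in\mathcal Q$, the equation*
$$
\nabla f_{K^c}(\theta)=n^{-1}\mathbf Z_K^\top z \tag{A.5}
$$
*has a unique solution $\Theta(z)$, and it lies in $\mathbb B$. The map $\Theta$ is $(C\sqrt d/n)$-Lipschitz, and*
$$
\mathrm w(\Theta(\mathcal Q))\le C\tau m\sqrt d/n,\qquad \operatorname{diam}\Theta(\mathcal Q)\le C\tau\sqrt{md}/n. \tag{A.6}
$$

*(c) A stationary point of $f$ with residuals $r_i$ equals $\Theta(z)$, where $z_i=W_i\psi_\tau(r_i)$. This remains true after any change of the responses in $K$.*

*Proof.* (a) Condition on the weights, so that $|J|\le Cn\gamma^2$. Condition 2.2(i) controls the diagonal of $\mathbf Z_J\mathbf Z_J^\top$. For its off-diagonal part $D$ we use decoupling, as in the proof of Theorem 5.58 of Vershynin (2012). Averaging over subsets $A\subseteq J$ gives
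$$
\|D\|\le4\max_{A\subseteq J}\|\mathbf Z_A\mathbf Z_{J\setminus A}^\top\|.
$$
Given $\mathbf Z_{J\setminus A}$, apply Lemma A.1(a) to the projection onto its row space, with $x=|J|+\log n$. A union bound over $A$ yields
$$
\|D\|\le C(|J|+\log n)^{1/2}\|\mathbf Z_J\|\le Cd\sqrt\gamma .
$$
This proves the first claim. On $\mathbb B$, it follows that
$$
\|H_{K^c}-\mathbf I\|\le C\sqrt\gamma+(1-\rho)\lambda\|\mathbf Z_J\|^2/n\le1-\rho+\omega\le1-\rho/2 .
$$

(b) The solutions of (A.5) are the stationary points of the admissible function $f_{K^c}(\theta)-n^{-1}z^\top\mathbf Z_K\theta$. By Lemma A.3 they exist and lie in $\mathbb B$. There $\|H_{K^c}^{-1}\|\le2/\rho$, so (A.1) gives uniqueness and
$$
\Theta(z)-\Theta(z')=n^{-1}H_{K^c}^{-1}\mathbf Z_K^\top(z-z'). \tag{A.7}
$$
The Lipschitz bound follows. Since $\mathrm w(\mathcal Q)\le\tau m$ and $\operatorname{rad}(\mathcal Q)=\tau\sqrt m$, Lemma A.1(b) gives (A.6).

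(c) The stationarity equation is (A.5) with this $z$. ∎

## Appendix B: Proofs for Section 2

### B.1 Proof of Proposition 2.1

Let $\mathcal A$ be the set of vectors $a$ in the column space of the design with $\|a\|_1=1$. Since $\ell_\tau(Y_i-x)-\tau|x|$ is bounded in $x$, coercivity fails exactly when $\max_{a\in\mathcal A}\sum_i(-U_i)|a_i|\ge1$.

This Gaussian process has the same variances as $\sum_iU_ia_i$, and its covariances are at least as large. By Slepian's inequality, its maximum is stochastically smaller. If $P$ is the hat matrix, then $\sum_iU_ia_i\le\|PU\|_\infty$ on $\mathcal A$. Since $(PU)_i\sim\mathcal N(0,h_i)$, a union bound finishes the proof. ∎

### B.2 Proof of Theorem 2.1

Work on $\mathcal E$. Lemma A.3 gives coercivity and the first bound in (2.1).

Let $A=\{i:|W_i|\le\gamma^{-1/2}\}$, which contains $J^c$. On $\mathbb B$,
$$
\|H_A-\mathbf I\|\le C\sqrt\gamma+\gamma^{-1/2}\|\mathbf Z_J\|^2/n\le C\sqrt\gamma .
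$$
If $A^c$ is nonempty, then $\gamma>1/(9\log n)$, and (A.3) gives $\|\nabla f_{A^c}\|\le C\gamma$ everywhere. For $\theta\in\mathcal S$,
$$
0=\nabla f(0)+H_A\theta+\nabla f_{A^c}(\theta)-\nabla f_{A^c}(0).
$$
Hence $\|\theta-n^{-1}\sum_iW_i\xi_iZ_i\|\le C\gamma$.

Lemmas A.2 and A.3 and the preceding argument also apply to unit weights, with $J=\emptyset$. Thus, with probability at least $1-C/n$, the estimator $\hat\theta_\tau$ is unique and
$$
\Big\|\hat\theta_\tau-\frac1n\sum_i\xi_iZ_i\Big\|\le C\gamma. \tag{B.1}
$$
Subtraction gives the second bound in (2.1).

Finally, $\|H-\mathbf I\|\le C\sqrt\gamma+C\gamma\sqrt{\log n}$ on $\mathbb B$. If this is less than one, $\nabla f$ is injective on $\mathbb B$, and $|\mathcal S|=1$. ∎

### B.3 Proof of Theorem 2.2

Take $\rho=\delta/20$.

**Proof of (i).** If $\lambda>\log n$, Theorem 2.1 applies. Otherwise, $(1-\rho)\lambda\ge(1+\delta/2)\sqrt{2\log n}$, so $K$ is empty with probability tending to one. Lemma A.4 then gives uniqueness.

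**Proof of (ii).** Since $N_-\to\infty$, eventually $\lambda\le\sqrt{2\log n}$, and Lemma A.4 applies. The proof has five steps.

**Step 1 (Extreme weights).** Let
$$
K_1=\{i:-2\lambda\le W_i\le-(1+\rho)\lambda\}\subseteq K,\qquad k=|K_1|.
$$
Gaussian tail estimates give
$$
\mathbb Ek=ne^{-(1+\rho)^2\lambda^2/2+O(\lambda)},\qquad \mathbb Em=ne^{-(1-\rho)^2\lambda^2/2+O(\lambda)}. \tag{B.2}
$$
For both $k$ and $m$, the variance divided by the squared mean is $O(1/\mathbb Ek)$. Also $\mathbb Ek\ge N_-\to\infty$ when $\lambda_0$ is large. Hence, with probability tending to one,
$$
ne^{-(1+3\rho)\lambda^2/2}\le k\le m\le ne^{-(1-3\rho)\lambda^2/2}. \tag{B.3}
$$
In particular,
$$
m^2/(nk)\le e^{-\lambda^2/4},\qquad m/k^2\le1/N_-\to0. \tag{B.4}
$$
From now on, condition on weights satisfying (B.3) and the first two bounds of Lemma A.2(a).

**Step 2 (Upper bound).** We use a first-moment argument of Kac–Rice type, applied only to the errors in $K$. Condition also on the covariates and $(\varepsilon_i)_{i\notin K}$. These determine $\mathcal E_1$ and $\Theta$. The remaining errors are independent, with densities $p_i\le A_1$.

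On $\mathcal E_1$, define the Lipschitz map
$$
\Psi(r)=r+\mathbf Z_K\Theta\big((W_i\psi_\tau(r_i))_{i\in K}\big),\qquad r\in\mathbb R^K .
$$
By Lemma A.4(c), a stationary point is determined by its residual vector $r$ on $K$, and this vector solves $\Psi(r)=\varepsilon_K$.

The area formula (Evans and Gariepy, 1992, Section 3.3) states that
$$
\int|\Psi^{-1}(y)|\,p(y)\,dy=\int p(\Psi(r))\,|\det\Psi'(r)|\,dr
$$
for measurable $p\ge0$. Take $p(y)=\prod_{i\in K}p_i(y_i)$. The $i$th column of $\Psi'$ has norm at most $1+C|W_i|$, so Hadamard's inequality gives $|\det\Psi'|\le\prod_{i\in K}(1+C|W_i|)$.

To bound $\int p(\Psi(r))\,dr$, split each axis into $(-\infty,-\tau)$, $[-\tau,\tau]$ and $(\tau,\infty)$. On each resulting cell, $\Psi(r)-r$ depends only on the coordinates lying in $[-\tau,\tau]$. Integrate the other coordinates first; each contributes at most 1. Each remaining coordinate contributes at most $2A_1\tau$. Summing over cells, the conditional expectation of $|\mathcal S|$ is at most
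$$
\prod_{i\in K}(1+C|W_i|)(2+2A_1\tau)\le e^m .
$$
The last inequality holds for large $\lambda_0$, because $|W_i|\ge\lambda/2$ on $K$ and $\tau\le C\sqrt\lambda$. By Markov's inequality, $\log|\mathcal S|\le2m\le N_+$ with probability tending to one.

**Step 3 (Weak interaction between extreme observations).** Let $V$ be the span of $\{Z_i:i\in K_1\}$. Let $\mathcal T$ be the set of all solutions of (A.5) for which $z\in\mathcal Q$ vanishes on $K_1$. We claim that, with probability tending to one,
$$
\sum_{j\in J\setminus\{i\}}|W_j|\langle Z_j,Z_i\rangle^2\le Cn\gamma^2\|Z_i\|^2\quad\text{for all }i\in K_1, \tag{B.5}
$$
$$
\sum_{j\in J\setminus K}W_j^2\langle Z_j,b\rangle^2\le Cn\gamma^2\|b\|^2\quad\text{for all }b\in V, \tag{B.6}
$$
$$
\|\varepsilon_{K_1}\|+\sup_{\theta\in\mathcal T}\|\mathbf Z_{K_1}\theta\|\le C\sqrt k. \tag{B.7}
$$

For (B.5), condition on $Z_i$, apply Lemma A.1(a) with $p=1$ and $x=2\log n$, and take a union bound. For (B.6), condition on $V$. The same lemma bounds the sum, for unit $b$, by $C\{n\gamma^2+\lambda^2(k+\log n)\}$. This is at most $Cn\gamma^2$ by (B.3).

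For (B.7), the law of large numbers gives $\|\varepsilon_{K_1}\|^2\le2\sigma^2k$ with probability tending to one. The set $\mathcal T$ is a function of the observations outside $K_1$, so it is independent of $\mathbf Z_{K_1}$. By Lemma A.4 and (B.4), with probability tending to one,
$$
\operatorname{rad}(\mathcal T)\le1,\qquad \mathrm w(\mathcal T)\le C\tau m/\sqrt n\le C\sqrt k .
$$
Now apply Lemma A.1(c) conditionally on $\mathcal T$, with $x=\sqrt k$.

The rest of the proof is deterministic on the intersection of $\mathcal E_1$ and (B.5)–(B.7). We first deduce that
$$
\big\|\varepsilon_{K_1}-\mathbf Z_{K_1}\Theta(z)+z_{K_1}/\lambda\big\|\le\omega\tau\sqrt k\qquad\text{for all }z\in\mathcal Q. \tag{B.8}
$$
Let $z^\circ$ be $z$ with its coordinates in $K_1$ set to zero, and put $b=n^{-1}\mathbf Z_{K_1}^\top z_{K_1}\in V$. Since $\|z_{K_1}\|\le2\lambda\tau\sqrt k$, Lemma A.4(a) gives
$$
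\|b\|\le C\tau\sqrt{k/d},\qquad \|\mathbf Z_{K_1}b-z_{K_1}/\lambda\|\le\omega\tau\sqrt k .
$$
By (A.7), $\Theta(z)=\Theta(z^\circ)+H_{K^c}^{-1}b$, and $\Theta(z^\circ)\in\mathcal T$. By Lemma A.2(d) and (B.6),
$$
\|(H_{K^c}-\mathbf I)b\|\le C\sqrt\gamma\,\|b\|+Cn^{-1/2}\gamma\|\mathbf Z_J\|\,\|b\|\le\omega\|b\|.
$$
Since $\|H_{K^c}^{-1}\|\le2/\rho$, it follows that $\|\mathbf Z_{K_1}(H_{K^c}^{-1}b-b)\|\le\omega\tau\sqrt k$. Combining these bounds with (B.7) and $1/\tau\le\omega$ proves (B.8).

**Step 4 (Construction of local minimizers).** Moving a response changes the Huber loss locally by a constant, provided its residual stays in the same linear region. We use this to turn global minimizers for perturbed data into local minimizers for the actual data.

For $s\in\{-1,1\}^{K_1}$, let $f^s$ be the loss obtained by replacing $\varepsilon_i$ with $\varepsilon_i+\rho\tau s_i/2$ for $i\in K_1$. By Lemma A.3, it has a global minimizer $\theta^s$ of norm at most $\gamma^{1/4}/2$. Write $r_i$ for the perturbed residuals at $\theta^s$, and put $\mu_i=|W_i|/\lambda\in[1+\rho,2]$. We show that
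$$
|r_i|\ge(\mu_i-\omega)\tau>(1+\rho/2)\tau\qquad\text{for every }i\in K_1. \tag{B.9}
$$

Fix $i\in K_1$. Moving to $\theta^s-tZ_i/\|Z_i\|^2$ changes $r_i$ to $r_i+t$. For $|t|\le6\tau$ this point stays in $\mathbb B$, because $\tau/\sqrt d=o(\gamma^{1/4})$. By Lemma A.2(d) and (B.5), the sum of all terms of $f^s$ other than the $i$th has a derivative in $t$ that is $(1+\omega)/d$-Lipschitz.

Since $\theta^s$ is a global minimizer, the total derivative vanishes at $t=0$ and the total loss cannot decrease. As $W_i/n=-\mu_i/d$, we obtain
$$
\mu_i\{\ell_\tau(r_i+t)-\ell_\tau(r_i)-t\psi_\tau(r_i)\}\le(1+\omega)t^2/2,\qquad |t|\le6\tau .
$$
There are three cases.

- If $|r_i|<\tau$, a small $t$ gives $\mu_i\le1+\omega$, which is impossible.
- If $\tau\le|r_i|\le3\tau$, the choice $t=-2r_i$ gives $\mu_i\tau\le(1+\omega)|r_i|$, which implies (B.9).
- If $|r_i|>3\tau$, then (B.9) is immediate.

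By (B.9), each actual residual $r_i-\rho\tau s_i/2$, $i\in K_1$, exceeds $\tau$ in absolute value and has the same sign as $r_i$. Therefore $f-f^s$ is constant near $\theta^s$, and $\theta^s\in\mathcal M$.

**Step 5 (Lower bound).** Put $\hat s_i=\operatorname{sign}(r_i)$. By Lemma A.4(c), $\theta^s=\Theta(z)$ with $z_i/\lambda=-\mu_i\tau\hat s_i$ on $K_1$. Thus (B.8) gives
$$
r_i=\mu_i\tau\hat s_i+\rho\tau s_i/2+e_i,\qquad \|e\|\le\omega\tau\sqrt k .
$$
If $\hat s_i\ne s_i$, multiplying by $\hat s_i$ and using (B.9) shows that $|e_i|\ge(\rho/2-\omega)\tau\ge\rho\tau/4$. Hence $\hat s$ and $s$ differ in at most $16\omega^2k/\rho^2\le k/16$ coordinates.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of the cube. We can therefore choose at least $e^{k/8}$ vectors $s$ at mutual Hamming distances at least $k/4$ (the Varshamov–Gilbert bound). Let $\mathcal M_0$ be the corresponding set of points $\theta^s$.

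For any two chosen vectors, the actual residuals have opposite signs in at least $k/8$ coordinates of $K_1$. In each such coordinate they differ by at least $2\tau$. Since $\|\mathbf Z_{K_1}\|^2\le2d$,
$$
|\mathcal M_0|\ge e^{k/8},\qquad \|\theta-\theta'\|\ge\frac\tau2\sqrt{\frac kd}\quad\text{for distinct }\theta,\theta'\in\mathcal M_0. \tag{B.10}
$$
Finally, $k/8\ge N_-$ for large $\lambda_0$, by (B.3). ∎

### B.4 Proofs of Remarks 2.3 and 2.4

We have
$$
\frac1n\sum_iW_iZ_iZ_i^\top=\bar H+\frac1n\sum_{i\in J}W_iZ_iZ_i^\top .
$$
In case (i), the bounds used to prove uniqueness show that this matrix is at distance less than one from $\mathbf I$. In case (ii), take $i\in K_1$. By (B.5), its quadratic form at $Z_i/\|Z_i\|$ is at most $1+\omega-(1+\rho)(1-\omega)<0$.

For Remark 2.4, if $\lambda>\log n$ and $n$ is large, no weight is changed on $\mathcal E$. Otherwise the modified loss is admissible. On $\mathbb B$, its matrix in (A.1) has smallest eigenvalue at least $1-\omega-(1+\omega)/2>0$, which gives uniqueness. Only weights exceeding $\gamma^{-1/2}$ in absolute value are changed, so the proof of (2.1) still applies. ∎

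## Appendix C: Proofs for Section 3

### C.1 Proof of Theorem 3.1

If a vector $b$ is independent of $u$, then $\mathbb E(\langle u,b\rangle^2\mid b)=\|b\|^2/d$. Apply this to the remainder in (B.1) and, since the solver is blind, to the remainder in (2.1). Apply it also to the bias in (A.2). Since $\sqrt{n/d}\,\gamma^{1-1/q}\to0$,
$$
T=\frac1{\sqrt n}\sum_i\{\zeta_i-\mathbb E(\zeta_i|u)\}+o_{\mathbb P}(1),\qquad
T^{\rm b}(\hat\theta^{\rm b})=\frac1{\sqrt n}\sum_iU_i\zeta_i+o_{\mathbb P}(1),
$$
where $\zeta_i=\xi_i\langle u,Z_i\rangle$. Uniformly in $u$,
$$
\mathbb E(\zeta_i|u)\to0,\qquad \mathbb E(\zeta_i^2|u)\to\sigma^2,\qquad \mathbb E(|\zeta_i|^q|u)\le C .
$$
Lyapunov's theorem applies to the first sum. Under $\mathbb P^*$, the second is centered normal with variance $n^{-1}\sum_i\zeta_i^2$, which tends to $\sigma^2$ in probability. By Markov's inequality, the remainders are also negligible under the respective conditional laws, in probability. The convergence is uniform in $x$ because the limit is continuous. ∎

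### C.2 Proof of Theorem 3.2

Condition on the data and weights, and work on the event in the proof of Theorem 2.2(ii). Write $u=G/\|G\|$, where $\|G\|/\sqrt d\to1$ in probability.

The set $\mathcal S$ lies in $\Theta(\mathcal Q)$ and contains $\hat\theta^{\rm b}$. By (A.6) and Lemma A.1(b) with $x=\sqrt m$, with probability tending to one,
$$
\max_{\theta\in\mathcal S}\sqrt n\,\langle u,\theta-\hat\theta^{\rm b}\rangle\le\frac{C\tau m}{\sqrt n}\le\frac{N_+}{\sqrt n}.
$$
The last inequality follows from (B.3) for large $\lambda_0$.

By (B.10) and Sudakov's minoration, $\mathrm w(\mathcal M_0-\hat\theta^{\rm b})\ge c\tau k/\sqrt d$. By (A.6) and (B.4), the radius of this set is at most $C\tau\sqrt{m/d}=o(\tau k/\sqrt d)$. Gaussian concentration therefore gives, with probability tending to one,
$$
\max_{\theta\in\mathcal M_0}\sqrt n\,\langle u,\theta-\hat\theta^{\rm b}\rangle\ge\frac{c\tau\lambda k}{\sqrt n}\ge\frac{N_-}{\sqrt n}.
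$$
The same bounds hold for $-u$. ∎

### C.3 Proof of Corollary 3.1

Fix a blind solver $\hat\theta^{\rm b}$. A measurable one exists because the stationarity equation is semialgebraic in the data, the weights and $\theta$.

(i) By Theorem 3.1, it suffices to show that
$$
\sup_{\theta\in\mathcal S}|T^{\rm b}(\theta)-T^{\rm b}(\hat\theta^{\rm b})|=o_{\mathbb P}(1).
$$
For $\lambda>\log n$, this follows from the uniqueness in Theorem 2.1. Otherwise Lemma A.4 applies. The conditional mean of $\sup_{\mathcal S}|\langle G,\theta-\hat\theta^{\rm b}\rangle|$ is at most $2\mathrm w(\mathcal S)$, so (A.6) shows that the displayed supremum is $O_{\mathbb P}(\tau m/\sqrt n)$. Since $\liminf\lambda^2/\log n>1$, the formula for $\mathbb Em$ in (B.2) gives $\mathbb Em\le n^{1/2-c'}$ for some $c'>0$, provided $\rho$ is small. As $\tau\le C\sqrt{\log n}$, the claim follows.

(ii) For small $\delta$ we have $N_-/\sqrt n\to\infty$. Theorem 3.1 gives $T^{\rm b}(\hat\theta^{\rm b})=O_{\mathbb P}(1)$, so Theorem 3.2 gives both divergences. For a solver attaining either extreme, all fixed bootstrap quantiles of $T^{\rm b}$ diverge in the same direction, in probability. The basic interval covers only if $T$ lies between two such quantiles, and the percentile interval only if $-T$ does. Since $T=O_{\mathbb P}(1)$, both coverage probabilities tend to zero. ∎

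## References

Chatterjee, S. and Bose, A. (2005). Generalized bootstrap for estimating equations. *Ann. Statist.* **33** 414–436.

Chen, X. and Zhou, W.-X. (2020). Robust inference via multiplier bootstrap. *Ann. Statist.* **48** 1665–1691. arXiv:1903.07208.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. *J. Mach. Learn. Res.* **19**(5) 1–66.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions.* CRC Press.

Liaw, C., Mehrabian, A., Plan, Y. and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **2169** 277–299. Springer.

Liu, K., Wang, Z. and Wu, L. (2024). The local landscape of phase retrieval under limited samples. *IEEE Trans. Inform. Theory* **70**.

Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Ann. Statist.* **45** 866–896.

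Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16** 559–616.

Maillard, A., Ben Arous, G. and Biroli, G. (2020). Landscape complexity for the empirical risk of generalized linear models. *Proc. Mach. Learn. Res.* **107** 287–327.

Mammen, E. (1993). Bootstrap and wild bootstrap for high dimensional linear models. *Ann. Statist.* **21** 255–285.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46** 2747–2774.

Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. *Ann. Statist.* **43** 2653–2675.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* **115** 254–265.

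Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* 210–268. Cambridge Univ. Press.

Vershynin, R. (2018). *High-Dimensional Probability: An Introduction with Applications in Data Science.* Cambridge Univ. Press.

Xie, J. (2026). Multiplier bootstrap and edge phase transitions of high-dimensional covariance matrices. arXiv:2608.15053.
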